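# Phase Retrieval and Generalized Linear Models with I.I.D. Isotropic Rows: The Marchenko–Pastur Law Characterizes Gaussian Universality of Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a $p$-dimensional signal from a proportional number of noisy non-linear measurements. The signal has i.i.d. centered entries, circularly symmetric in the complex case. The observation channel satisfies mild continuity and growth conditions, which cover phase retrieval with log-concave noise. The measurement vectors are i.i.d., but their entries may be arbitrarily dependent.

We first give a variational formula for the mutual information, assuming only that the vectors have bounded covariance, uniformly integrable normalized energy, and no near-duplicates. For isotropic vectors, we deduce that the formula for Gaussian matrices holds for every such prior and channel if and only if the sample covariance obeys the Marchenko–Pastur law. We then determine the limit of approximate support recovery in complex phase retrieval with linear sparsity, at all but countably many sampling rates. The strong converse holds for every Marchenko–Pastur design. It is matched using a vanishing rate of side information, or with none when quadratic forms of the measurement vector concentrate.

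## I. Introduction

In phase retrieval, a signal $\beta\in\mathbb C^p$ is observed through noisy intensities of its projections onto known measurement vectors. This is an instance of the generalized linear model, in which each projection passes through a memoryless channel. The fundamental limits of such models are best understood for Gaussian measurement vectors. Those used in imaging are structured and often localized, so it is important to know exactly when the Gaussian limits apply.

### A. Non-Gaussian Measurement Matrices

For Gaussian matrices with proportionally many rows and columns, the mutual information is given by a single-letter replica formula. This was proved for the linear model in [2], [3], for real generalized linear models by Barbier *et al.* [4], and in the complex case by Maillard *et al.* [5]. The Lindeberg method extends it to independent entries [4], [6]. In the linear model it also holds for spatially coupled Gaussian matrices [3].

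For dependent entries, universality has mainly been studied for optimization problems. Hu and Lu [7] treat random features. Montanari and Saeed [8] assume sub-Gaussian rows and a central limit theorem that is uniform over the feasible set. Dudeja, Sen, and Lu [9] show that, within a class of sign-randomized matrices, the spectrum determines the performance of regularized least squares.

The spectrum itself is better understood. The Marchenko–Pastur law holds when quadratic forms of a row concentrate [10], [12], as they do for log-concave rows [11]. Concentration is not necessary [13]: it is equivalent to the law holding for all projections of the rows [12], and it fails for localized designs. We are not aware of an earlier result deriving the replica formula from the Marchenko–Pastur law alone.

### B. Support Recovery

Truong and Scarlett [1], using the framework of [14], bounded the number of phaseless measurements needed for approximate support recovery. They assumed Gaussian matrices, log-concave noise, and sparsity $k=o(p)$. Their bounds differ by a constant factor that is large at low signal-to-noise ratio (SNR). Their open problems include the low-SNR regime, linear sparsity, and non-Gaussian matrices. For the linear model with linear sparsity, see the bounds in [15] and the replica predictions in [16].

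### C. Contributions

Under the assumptions of Section II-A, we prove the following.

- For rows with bounded covariance, uniformly integrable normalized energy, and no near-duplicates, we express the mutual information through that of linear observations in Gaussian noise (Theorem 1). Neither isotropy nor concentration of quadratic forms is assumed.
- For isotropic rows, the Marchenko–Pastur law is necessary and sufficient for the replica formula to hold for all priors and channels (Theorem 2).
- For these rows, we find the limit of approximate support recovery in complex phase retrieval with linear sparsity, at any SNR and all but countably many sampling rates (Theorem 3). Achievability needs either $o(p)$ binary side observations or concentration of quadratic forms. An example shows that some such addition is necessary.

### D. Notation

The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, with real dimension $d\in\{1,2\}$. We set $c=d/2$ and $N=dp$. A standard Gaussian in $\mathbb K$ has $\mathbb E|W|^2=1$ and is circularly symmetric if $\mathbb K=\mathbb C$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Information is measured in nats. The random variable $I(\beta;G\,|\,D=\cdot)$ is the mutual information under the conditional law given $D$.

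### E. Structure of the Paper

Section II states the model and results, and Section III develops the tools. Sections IV–VI prove the three theorems, and Section VII concludes. Two technical proofs are in the appendices.

## II. Problem Setup and Main Results

### A. Model and Assumptions

Let $p\to\infty$ with $n/p\to\tau\in(0,\infty)$. The entries of $\beta\in\mathbb K^p$ are i.i.d. copies of a fixed variable $B$ with $\mathbb EB=0$ and $\mathbb E|B|^2=1$, circularly symmetric if $\mathbb K=\mathbb C$. We call such a prior *admissible*.

The rows $\mathbf X=(X_1,\dots,X_n)$ are i.i.d. copies of $X\in\mathbb K^p$, independent of $\beta$. If $\mathbb K=\mathbb C$, we assume that the law of $X$ is invariant under multiplication by unit scalars. For phase retrieval this loses no generality, since each row can be given a random phase.

The observations $\mathbf Y$ are conditionally independent, with $Y_i\sim P_{z_i}$ and $z_i=X_i^*\beta/\sqrt p$. The channel $z\mapsto P_z$ is fixed, has a Euclidean output space, and is *regular*. This means that it is continuous in total variation, and that for some probability measure $Q$ the divergence $D(P_z\|Q)$ is continuous in $z$ and $O(1+|z|^2)$.

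The linear Gaussian channel is regular. So is the model of [1],
$$Y_i=|z_i|^2+Z_i,\qquad Z_i\text{ i.i.d. with a log-concave density},\tag{1}$$
since the Laplace law $Q$ gives $D(P_z\|Q)=\log2-h(Z)+\mathbb E\big||z|^2+Z\big|$.

### B. Overview of Main Results

Let $V,W$ be independent standard Gaussians. For $0\le m\le v$ and $r\geq0$, define
$$H(v,m)=I(W;Y|V),\qquad Y\sim P_{\sqrt{v-m}\,V+\sqrt m\,W},\tag{2}$$
$$H^*(v,r)=\max_{0\le m\le v}\{H(v,m)-crm\}.\tag{3}$$
For a matrix $\Lambda\succeq0$ and a standard Gaussian vector $W$, define
$$G_\Lambda=\Lambda^{1/2}\beta+W,\qquad J(\Lambda)=I(\beta;G_\Lambda).\tag{4}$$
A *profile* is a bounded measurable function $r:\mathbb K^p\to[0,\infty)$, invariant under unit scalars if $\mathbb K=\mathbb C$. We write $\Lambda_r=\mathbb E[r(X)XX^*]$, and $X'$ for an independent copy of $X$.

**General rows.** The first result makes no structural assumption on the law of a row.

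**Theorem 1.** *Suppose that $\|\mathbb EXX^*\|=O(1)$, that $\|X\|^2/p$ is uniformly integrable, and that*
$$p\,\mathbb P\big[|X^*X'|>\epsilon p\big]\to0\quad\text{for every }\epsilon>0.\tag{5}$$
*Then, for every admissible prior and regular channel,*
$$I(\beta;\mathbf Y|\mathbf X)=\inf_{r}\Big\{J\Big(\frac np\Lambda_r\Big)+n\,\mathbb EH^*\Big(\frac{\|X\|^2}{p},r(X)\Big)\Big\}+o(p),\tag{6}$$
*where the infimum is over profiles. The corresponding information density $\imath$ satisfies $\mathbb E|\imath-\mathbb E\imath|=o(p)$.*

*Proof:* See Section IV.

Condition (5) is what we mean by "no near-duplicates": a typical row is nearly orthogonal to all other rows in the sample.

**Isotropic rows.** Let $I_0(s)=I(B;\sqrt sB+W)$. The replica formula is
$$\Phi(\tau)=\inf_{s\ge0}\big\{I_0(s)+\tau H^*(1,s/\tau)\big\}.\tag{7}$$

**Theorem 2.** *If $\mathbb EXX^*=I$, the following are equivalent.*

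*(a) The expected spectral distribution of $p^{-1}\sum_{i\le n}X_iX_i^*$ converges weakly to the Marchenko–Pastur law, i.e., to its limit for Gaussian rows.*

*(b) $\|X\|^2/p\to1$ in probability, and (5) holds.*

*(c) $p^{-1}I(\beta;\mathbf Y|\mathbf X)\to\Phi(\tau)$ for every admissible prior and regular channel.*

*Proof:* See Section V.

The main assertion is (a)$\Rightarrow$(c), with (b) serving as a bridge. A design that matches the Gaussian one for linear measurements of Gaussian signals also matches it for phaseless measurements of sparse signals. Apart from rows with concentrating quadratic forms, examples include the following, with a random phase added in the complex case.

- Split any orthonormal basis into blocks of size $b\to\infty$. Let $X$ be $\sqrt{p/b}$ times a randomly signed sum of the vectors in a random block. The left side of (5) is at most $2be^{-b\epsilon^2/2}$.
- Let $X/\sqrt p$ be uniform on $L$ mutually unbiased bases, with $L\to\infty$ arbitrarily slowly. The left side of (5) is eventually at most $1/L$.
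- Let $X/\sqrt p$ be a random time-frequency shift of a unit-norm probe, as in randomly sampled ptychography. Then (b) holds exactly when, for each $\epsilon$, the probe's ambiguity function exceeds $\epsilon$ in modulus at only $o(p)$ of its $p^2$ points.

Rows drawn from a single Fourier basis violate (5).

**Support recovery.** Take $\mathbb K=\mathbb C$, the channel (1), and $\mathbb P[B\ne0]=\rho\in(0,1)$. The support $S$ of $\beta$ has binomial size with mean $k=\rho p$. Following [1], define
$$P_e(\alpha^*)=\mathbb P\big[\max\{|S\setminus\hat S|,|\hat S\setminus S|\}\ge\alpha^*k\big].$$
We show in Section VI that $\Phi$ is concave, and that (7) has a unique minimizer $s^*$ wherever $\Phi$ is differentiable. Set $T=\sqrt{s^*}B+W$, choose $t^*$ with $\mathbb P[|T|>t^*]=\rho$, and define
$$\alpha^\circ=\mathbb P\big[|T|\le t^*\,\big|\,B\ne0\big].\tag{8}$$

**Theorem 3.** *In this setting, let the rows be isotropic and satisfy (a). Let $\Phi$ be differentiable at $\tau$, which excludes at most countably many values.*

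*(i) If $\alpha^*<\alpha^\circ$, then $P_e(\alpha^*)\to1$ for every decoder.*

*(ii) If $\alpha^*>\alpha^\circ$, then $P_e(\alpha^*)\to0$ for a decoder that also receives $o(p)$ suitable binary observations of single entries of $\beta$.*

*(iii) The extra observations in (ii) are unnecessary if, viewing $X$ in $\mathbb R^{2p}$,*
$$\sup_{\|A\|\le1}\mathbb E\big|X^TAX-\mathbb EX^TAX\big|=o(p).\tag{9}$$

*Proof:* See Section VI.

Condition (9) holds for vectors that are log-concave and isotropic in $\mathbb R^{2p}$ [11], [12]. It also holds for randomly phased complex projective 2-designs, whose fourth moments are those of the sphere.

The Marchenko–Pastur law alone does not suffice for (iii). Let $\Pi$ swap the coordinates in pairs, and let $X$ be Gaussian on one of the two eigenspaces of $\Pi$, chosen by a fair coin and scaled to be isotropic. Then (b) holds, but $\beta$ and $\Pi\beta$ have the same law and the same intensities. Their supports differ in about $2\rho(1-\rho)p$ places. Hence $P_e(\alpha^*)\ge\frac12-o(1)$ for $\alpha^*<(1-\rho)/2$, however large $\tau$ is.

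## III. Auxiliary Results

### A. Information-Theoretic Definitions

We identify $\mathbb K^p$ with $\mathbb R^N$, so that $u^Tv=\operatorname{Re}u^*v$, and write $a=X/\sqrt p$. In these coordinates $\Lambda_r=N\,\mathbb E[r\,aa^T]$. Definition (4) makes sense for any real $N\times N$ matrix $\Lambda\succeq0$.

For data $D$, let $C(D)$ be the real posterior covariance of $\beta$, and let $\bar C(D)=\mathbb EC(D)$. The I-MMSE identity [18], [19] states that for $M\succeq0$,
$$\frac{\partial}{\partial t}I(\beta;G_{\Lambda+tM}|D)=c\operatorname{tr}\big(M\bar C(D,G_{\Lambda+tM})\big).\tag{10}$$
Observing $G_\Lambda$ and $G_M$ with independent noises is equivalent to observing $G_{\Lambda+M}$. Thus $\bar C(D,G_\Lambda)$ is non-increasing in $\Lambda$. In the scalar case $I_0'(s)=c\,\mathrm{mmse}(s)$, where $\mathrm{mmse}$ is continuous and strictly decreasing, with $\mathrm{mmse}(0)=1$.

For Theorem 3 we need extra observations in the complex case. Given a measurable $\varphi:\mathbb C\to[-\frac12,\frac12]$, a *test of type $\varphi$* consists of a uniform index $j$, a uniform unit scalar $u$, and a $\pm1$ variable with conditional mean $\varphi(u\beta_j)$. Let $U$ be a possibly empty collection of $O(p)$ tests, independent given $\beta$. We prove Theorem 1 with $(\mathbf Y,U)$ in place of $\mathbf Y$ and with $J(\Lambda)=I(\beta;U,G_\Lambda)$.

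Let $D(\nu,\Lambda)$ consist of $\nu$ rows, their observations, $U$, and $G_\Lambda$. Set $F(\nu,\Lambda)=I(\beta;D(\nu,\Lambda))$.

### B. Channel Properties and a Reduction

**Lemma 4.** *The function $H$ is continuous and $O(1+v)$. It is concave and non-decreasing in $m$, with $H(v,0)=0$. For all $v_0,\eta>0$ there is $R<\infty$ such that*
$$\min_{0\le r\le R}\{H^*(v,r)+crm\}\le H(v,m)+\eta\qquad(0\le m\le v\le v_0).\tag{11}$$

*Proof:* Continuity is clear for finite output alphabets. It follows in general from the locally uniform approximation in Appendix A. The growth bound follows from $H\le\mathbb ED(P_z\|Q)$.

For concavity (also shown in [4]), write $z$ as a sum of i.i.d. Gaussians $\xi_1,\dots,\xi_L$. The quantity $I(\xi_{q+1};Y|\xi_1,\dots,\xi_q)$ equals $I(\xi_L;Y,\xi_1,\dots,\xi_q)$, so it is non-decreasing in $q$. The sum of the last $l$ such terms is $H(v,lv/L)$.

Fenchel duality now gives $H=\inf_{r\ge0}\{H^*+crm\}$, and Dini's theorem gives (11). ∎

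We call a model *reduced* if $B$ is bounded, the output alphabet is finite, the probabilities $P_z(y)$ are continuous and bounded away from zero, and for a constant $K$,
$$\|a\|\le K,\qquad N\,\mathbb Eaa^T\preceq KI,\qquad N\,\mathbb E|a^Ta'|^3\to0.\tag{12}$$

**Lemma 5.** *It suffices to prove Theorem 1 for reduced models.*

*Proof:* See Appendix A.

### C. Variables Carrying Little Information

For $\varepsilon>0$, define the *defect* of $D$ by
$$\Delta_\varepsilon(D)=p^{-1}\operatorname{tr}\big(\bar C(D)-\bar C(D,G_{\varepsilon I})\big).$$
When the defect is small, a little extra information cannot move the posterior mean. This is a variant of the side-information arguments in [20], [21].

**Lemma 6.** *For any jointly distributed $(\beta,D,\Xi)$,*
$$\mathbb E\big\|\mathbb E[\beta|D,\Xi]-\mathbb E[\beta|D]\big\|^2\le p\,\Delta_\varepsilon(D)+\frac{I(\beta;\Xi|D)}{c\varepsilon}.$$

*Proof:* Take $G=G_{\varepsilon I}$ with fresh noise. By (10) and the chain rule,
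$$c\varepsilon\operatorname{tr}\bar C(D,G)\le I(\beta;G|D)\le I(\beta;\Xi|D)+c\varepsilon\operatorname{tr}\bar C(D,\Xi).$$
The quantity to be bounded equals $\operatorname{tr}\bar C(D)-\operatorname{tr}\bar C(D,\Xi)$. ∎

### D. A Stein Identity for Arbitrary Couplings

This subsection uses only (12) and admissibility of the prior. For a complex function $h$ with $|h|\le1$, put
$$M(h)=N\,\mathbb E[h(a)aa^T],\qquad\text{so that }\|M(h)\|\le K.$$
Call a set $\mathcal N$ of matrices of norm at most $K$ a *net* if $\log|\mathcal N|=o(p)$ and every $M(h)$ is within Frobenius distance $o(\sqrt p)$ of $\mathcal N$, uniformly in $h$.

**Lemma 7.** *A net exists.*

*Proof:* Consider $\mathcal T:h\mapsto M(h)/\sqrt N$ on the $L^2$ space of the law of $a$. The operator $\mathcal T^*\mathcal T$ has kernel $N(a^Ta')^2$. The fourth powers of the singular values of $\mathcal T$ therefore sum to $N^2\mathbb E(a^Ta')^4=o(p)$, and at most $o(p)/\delta^4$ of them exceed $\delta$.

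Thus $\{\mathcal Th:|h|\le1\}$ lies in a ball of radius $K$ and within $\delta$ of a subspace of dimension $o(p)/\delta^4$. It has a $4\delta$-dense subset of logarithmic size $o(p)\delta^{-4}\log(3K/\delta)$. Let $\delta\to0$ slowly. ∎

The next lemma replaces Gaussian integration by parts. Crucially, $u$ and $v$ may be dependent in any way. The argument is in the spirit of the low-complexity gradient method of Chatterjee and Dembo [22] and Eldan [23].

**Lemma 8.** *Let $(u,v)$ be independent of $a$, with $u$ distributed as $\beta$ and $\mathbb E\|v\|^2\le C_0p$. Let $g$ be deterministic with $|g|\le1$, and put $h_v(a)=g(a)e^{\mathrm ia^Tv}$. For any net $\mathcal N$, let $\tilde M=\tilde M(v)\in\mathcal N$ be within $o(\sqrt p)$ of $M(h_v)$. Then, uniformly in $g$ and the law of $(u,v)$,*
$$\mathbb E\Big|\mathbb E_a\big[(a^Tu)h_v(a)\big]-\frac{\mathrm i}{N}u^T\tilde Mv\Big|\to0.$$

*Proof:* The expression inside the modulus is $u^Tq/\sqrt N$, where
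$$q=\sqrt N\,\mathbb E_a[a\,h_v(a)]-\mathrm i\tilde Mv/\sqrt N.$$
By (12), $\mathbb E\|q\|^2$ is bounded in terms of $K$ and $C_0$. We show that $q$ is nearly a function of a variable carrying little information.

Fix $\sigma>0$, and let $w\sim\mathcal N(0,\sigma^2I_N)$ be independent of everything else. Write
$$e^{\mathrm ia^Tw+\sigma^2\|a\|^2/2}=1+\mathrm ia^Tw+\zeta(a,w).$$
A Gaussian computation gives
$$\mathbb E_w\big[\zeta(a,w)\overline{\zeta(a',w)}\big]=e^{\sigma^2a^Ta'}-1-\sigma^2a^Ta'=O_\sigma\big((a^Ta')^2\big).$$
Consequently, for every $v$,
$$\mathbb E_w\big\|\sqrt N\,\mathbb E_a[a\,h_v\zeta]\big\|^2\le O_\sigma(1)\,N\,\mathbb E|a^Ta'|^3\to0.$$
Define
$$\hat q=\sqrt N\,\mathbb E_a\big[a\,h_{v+w}(a)e^{\sigma^2\|a\|^2/2}\big]-\mathrm i\tilde M(v+w)/\sqrt N.$$
Then
$$\hat q-q=\mathrm i\big(M(h_v)-\tilde M\big)w/\sqrt N+\sqrt N\,\mathbb E_a[a\,h_v\zeta],$$
so $\mathbb E\|\hat q-q\|^2\to0$.

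Choose $\chi\in\{\pm1,\pm\mathrm i\}$ with $\operatorname{Re}(\chi u^Tq)\ge|u^Tq|/\sqrt2$, and set $\Xi=(v+w,\tilde M,\chi)$. Since $\chi\hat q$ is a function of $\Xi$, Cauchy–Schwarz gives
$$\mathbb E|u^Tq|/\sqrt N\le C_1\big(\mathbb E\|\mathbb E[u|\Xi]\|^2/p\big)^{1/2}+o(1),$$
with $C_1$ independent of $\sigma$. Moreover,
$$I(u;\Xi)\le I(v;v+w)+\log(4|\mathcal N|)\le \frac{C_0p}{2\sigma^2}+o(p).$$
Lemma 6 with empty $D$ bounds $\mathbb E\|\mathbb E[u|\Xi]\|^2/p$ by $1-\mathrm{mmse}(\varepsilon)+C_0/(2c\varepsilon\sigma^2)+o(1)$. Let $p\to\infty$, then $\sigma\to\infty$, then $\varepsilon\to0$. ∎

### E. Concentration Bounds

For the rest of this section, the model is reduced and $D=D(\nu,\Lambda)$. All statements are uniform over $\nu\le n$ and $\|\Lambda\|\le\Lambda_0$, for a fixed $\Lambda_0$.

**Lemma 9.** *Let $f$ be the information density of $\beta$ and $D$, or let $f=\beta^TM\beta$ with $\|M\|\le K$. For each $t>0$ there is $\kappa>0$ such that, for large $p$,*
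$$\mathbb E\big[|f-\mathbb Ef|-tp\big]^+\le e^{-\kappa p}.$$

*Proof:* See Appendix B.

Let $\beta^1,\beta^2,\dots$ be *replicas*, i.e., conditionally independent samples from the posterior given $D$.

**Lemma 10.** *Let $\mathcal M$ be a set of $e^{o(p)}$ real matrices of norm at most $K$. There is $\varepsilon=\varepsilon_p\to0$ with $p\varepsilon\to\infty$ such that, whenever $\Delta_\varepsilon(D)\to0$,*
$$\mathbb E\max_{M\in\mathcal M}\big|(\beta^l)^TM\beta^{l'}-\mathbb E(\beta^l)^TM\beta^{l'}\big|=o(p),\qquad l,l'\in\{1,2\}.$$

*Proof:* The case $l=l'$ follows from Lemma 9 and a union bound.

Enlarge $\mathcal M$ to contain $0$ and be closed under transposition. Put $M_+=I/2+(M+M^T)/(4K)$, so that $0\preceq M_+\preceq I$, and let $J_M=I(\beta;G_{\varepsilon M_+}|D=\cdot)$. This is the conditional mean, given $D$, of the difference between the information densities at $\Lambda+\varepsilon M_+$ and $\Lambda$. Lemma 9 therefore gives $\mathbb E\max_M|J_M-\mathbb EJ_M|=o(p)$, uniformly in $\varepsilon\le1$. Choose $\varepsilon\to0$ so slowly that this bound and $\log(2|\mathcal M|)$ are both $o(\varepsilon p)$.

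Applying (10) conditionally on $D$ gives, for all $M$ simultaneously,
$$0\le\operatorname{tr}(M_+C(D))-\frac{J_M}{c\varepsilon}\le\operatorname{tr}C(D)-\mathbb E[\operatorname{tr}C(D,G_{\varepsilon I})|D].$$
The right side has mean $p\Delta_\varepsilon(D)=o(p)$. Hence $\operatorname{tr}(MC(D))$ concentrates uniformly over $\mathcal M$. With $\hat\beta=\mathbb E[\beta|D]$, so does
$$\hat\beta^TM\hat\beta=\mathbb E[\beta^TM\beta|D]-\operatorname{tr}(MC(D)).$$

It remains to replace each replica by $\hat\beta$. Let $y$ be $\beta^2$ or $\hat\beta$. Let $\Xi$ record the matrix and sign attaining $\max_M|(\beta^1-\hat\beta)^TMy|$. As data about $\beta^1$, the pair $(D,\beta^2)$ has the same defect as $D$. Lemma 6 gives
$$\mathbb E\|\mathbb E[\beta^1|D,\beta^2,\Xi]-\hat\beta\|^2=o(p).$$
By Cauchy–Schwarz, the expected maximum is $o(p)$. Apply this with both choices of $y$, using symmetry between the replicas. ∎

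### F. The Information in One More Measurement

Fix a net. Let $\mathcal M$ contain the real and imaginary parts of its elements. If $\mathbb K=\mathbb C$, include their products on either or both sides with the real matrix of multiplication by $\mathrm i$. Take $\varepsilon$ from Lemma 10. For fixed $a$, define the deterministic quantity
$$m(a)=\mathbb E|a^*(\beta-\hat\beta)|^2\le\|a\|^2.$$

Suppose that $\mathbb K=\mathbb C$ and $\Lambda$ is complex-linear. Multiplying $\beta$, the rows, and $G_\Lambda$ by a common phase, and adjusting the phases of the tests, preserves the model. The joint law of the replicas is therefore invariant under a common phase. In both fields we obtain $m(a)=d\,a^T\bar C(D)a$, and so
$$p^{-1}\operatorname{tr}(\Lambda_r\bar C(D))=\mathbb E[r\,m(a)].\tag{13}$$

**Proposition 11.** *If $\Lambda$ is $\mathbb K$-linear and $\Delta_\varepsilon(D(\nu,\Lambda))\to0$, then*
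$$F(\nu+1,\Lambda)-F(\nu,\Lambda)=\mathbb EH\big(\|a\|^2,m(a)\big)+o(1).$$

*Proof:* Fix $\lambda_1,\dots,\lambda_L\in\mathbb K$. Put $v=\sum_l\bar\lambda_l\beta^l$ and $\Gamma=\mathbb Evv^T$, so that $\|\Gamma\|=O(1)$. For fixed $a$, let $\phi_a(t)=\mathbb Ee^{\mathrm ita^Tv}$. Uniformly over $|g|\le1$ and $t\in[0,1]$,
$$\begin{aligned}\mathbb E_a[g(a)\phi_a'(t)]&=-\tfrac tN\,\mathbb E[v^T\tilde Mv]+o(1)\\&=-\tfrac tN\,\mathbb E\operatorname{tr}(\tilde M\Gamma)+o(1)\\&=-t\,\mathbb E_a\big[g(a)(a^T\Gamma a)\phi_a(t)\big]+o(1).\end{aligned}$$
The first line applies Lemma 8 at $tv$ to each summand of $v$, which is a real multiple of a vector distributed as $\beta$. The second uses Lemma 10. The third replaces $\tilde M$ by $M(h_{tv})$, using $\|\Gamma\|_F=O(\sqrt p)$.

Optimizing over $g$ gives $\mathbb E_a|\phi_a'(t)+t(a^T\Gamma a)\phi_a(t)|\to0$. Integrating in $t$,
$$\mathbb E_a\big|\phi_a(1)-e^{-a^T\Gamma a/2}\big|\to0.$$
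Given $a$, the variables $z^l=a^*\beta^l$ have the covariance of
$$\sqrt{\|a\|^2-m(a)}\,V+\sqrt{m(a)}\,W_l,\qquad l\le L.$$
By tightness and Fourier inversion, the conditional expectations of any bounded continuous function under these two laws differ by $o(1)$ in mean.

Given $a$, the mixed moments of the probabilities $\mathbb P[Y=y|D,a]$ equal $\mathbb E\prod_lP_{z^l}(y_l)$. They therefore approach the moments of $\mathbb P[Y=y|V]$ in (2). Entropy is a uniform limit of polynomials on the simplex, so the entropy of $Y$ given $(D,a)$ approaches its value in (2). So does the entropy of $Y$ given $z$, which is the mean of a bounded continuous function. Their difference is the required increment. ∎

## IV. Proof of Theorem 1 (General Rows)

We exchange the rows one at a time for Gaussian side information. The scheme is related to adaptive interpolation [24] and to Mourrat's Hamilton–Jacobi method [25]. Here the exchange rate must depend on the row, because $m(a)$ need not concentrate.

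*Step 1: Bound the profiles.* By Lemma 5, assume that the model is reduced. Fix $\eta>0$, and take $R$ from (11) with $v_0=K^2$. The case $m=0$ gives $H^*(v,R)\le\eta$. Since $J$ is monotone, restricting (6) to $r\le R$ costs at most $n\eta$.

Let $\Lambda_0=\tau KR+1$, take $\varepsilon$ as in Proposition 11, and set $\theta=\sqrt\varepsilon$. Write $\mathcal H(r)=\mathbb EH^*(\|a\|^2,r)$, which is convex in $r$. Adding one row changes $F$ by $O(1)$, and $t\mapsto F(\nu,\Lambda+tI)$ is concave with slope in $[0,cp]$.

*Step 2: Prove the upper bound.* Fix $r\le R$, and define
$$A_\nu=\frac1\theta\int_0^\theta F\Big(\nu,\,tI+\frac{n-\nu}p\Lambda_r\Big)dt.$$
Put $\Lambda=tI+(n-\nu-1)\Lambda_r/p$. The defect at $(\nu,\Lambda)$ has average at most $\varepsilon/\theta=\theta$ over $t$. It is therefore at most $\sqrt\theta$ outside a fraction $\sqrt\theta$ of the values of $t$. For the other values, Proposition 11 and (3) give
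$$F(\nu+1,\Lambda)-F(\nu,\Lambda)\le\mathcal H(r)+c\,\mathbb E[r\,m(a)]+o(1).$$
Since $\Lambda_r/p\preceq\varepsilon I$ for large $p$, (10) and (13) give
$$F(\nu,\Lambda+\Lambda_r/p)-F(\nu,\Lambda)\ge c\,\mathbb E[r\,m(a)]-cKR\,\Delta_\varepsilon.$$
Both increments are $O(1)$ for every $t$, so $A_{\nu+1}-A_\nu\le\mathcal H(r)+o(1)$. Summing over $\nu$,
$$F(n,0)\le J\Big(\frac np\Lambda_r\Big)+n\mathcal H(r)+o(p),$$
uniformly in $r\le R$.

*Step 3: Select points of small defect.* For the lower bound, the profile will depend on the current point, so we cannot average over $t$. Define instead
$$\tilde F(\nu,\Lambda)=\min_{t\ge0}\Big\{F(\nu,\Lambda+tI)+\frac p\theta(t-2\theta)^2\Big\}.$$
Then $0\le\tilde F-F\le2c\theta p$, and every minimizer lies in $[3\theta/2,2\theta]$.

Let $t_0$ attain $\tilde F(\nu+1,\Lambda)$, and put $f(t)=F(\nu,\Lambda+tI)$. Comparing $t_0$ with $t_0\pm2\varepsilon$, and then removing one row, gives
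$$2f(t_0)-f(t_0+2\varepsilon)-f(t_0-2\varepsilon)\le8p\varepsilon^2/\theta+O(1).$$
By concavity, the left side is at least $\varepsilon(f'(t_0)-f'(t_0+\varepsilon))$. This equals $c\varepsilon p$ times the defect at $(\nu,\Lambda')$, where $\Lambda'=\Lambda+t_0I$. That defect is therefore $O(\theta+1/(p\varepsilon))=o(1)$.

*Step 4: Prove the lower bound.* Let $m(a)$ refer to $(\nu,\Lambda')$. Let $r(a)$ be the smallest minimizer in (11) at $(\|a\|^2,m(a))$, which defines a deterministic profile. Then
$$\begin{aligned}F(\nu+1,\Lambda')&\ge F(\nu,\Lambda')+c\,\mathbb E[r\,m(a)]+\mathcal H(r)-\eta-o(1)\\&\ge F(\nu,\Lambda'+\Lambda_r/p)+\mathcal H(r)-\eta-o(1).\end{aligned}$$
The first line uses Proposition 11. The second uses (10), (13), and monotonicity of $\bar C$. Adding the penalty at $t_0$ gives
$$\tilde F(\nu+1,\Lambda)\ge\tilde F(\nu,\Lambda+\Lambda_r/p)+\mathcal H(r)-\eta-o(1).$$
Iterate $n$ times from $(n,0)$. All matrices encountered have norm at most $\Lambda_0$ for large $p$. If $\bar r$ is the average of the $n$ profiles, convexity gives
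$$F(n,0)\ge J\Big(\frac np\Lambda_{\bar r}\Big)+n\mathcal H(\bar r)-n\eta-o(p).$$
Since $\eta$ is arbitrary, (6) follows. Concentration of the information density is given by Lemma 9. ∎

## V. Proof of Theorem 2 (Isotropic Rows)

### A. From (b) to (c)

Since $\mathbb E\|a\|^2=1$, condition (b) implies uniform integrability, and Theorem 1 applies. We must show that non-constant profiles do not lower (6).

Let $I_U(t)=J(tI)/p$, which is concave and equals $I_0(t)$ when there are no tests. We claim that
$$J(\Lambda)\ge\frac pN\operatorname{tr}I_U(\Lambda).\tag{14}$$
For multiples of projections, this is an instance of the Zamir–Feder inequality [26].

To prove it, note that the entries of $\beta$ are independent given $(U,G_{tI})$. By symmetry and (10), $c\,\bar C(U,G_{tI})=(p/N)I_U'(t)I$. Let $\Lambda\wedge t$ be $\Lambda$ with its eigenvalues truncated at $t$, and let $\Pi_t$ project onto the eigenspaces with eigenvalue above $t$. Since $\Lambda\wedge t\preceq tI$,
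$$J(\Lambda)-J(0)=c\int_0^\infty\operatorname{tr}\big(\Pi_t\bar C(U,G_{\Lambda\wedge t})\big)dt\ge\frac pN\int_0^\infty\operatorname{rank}(\Pi_t)I_U'(t)\,dt.$$
This is (14).

Now let $s(a)=nr(a)/p$. The eigenvalue of $\Lambda_s$ at a unit eigenvector $e$ is $\mathbb E[N(a^Te)^2s(a)]$. By isotropy, the weight $N(a^Te)^2$ has mean one. Apply Jensen's inequality and sum over an eigenbasis to obtain
$$J(\Lambda_s)\ge p\,\mathbb E\big[\|a\|^2I_U(s(a))\big].$$
The objective in (6) is therefore at least
$$p\,\mathbb E\Big[\|a\|^2I_U\Big(\frac np r(a)\Big)+\frac npH^*(\|a\|^2,r(a))\Big],$$
with equality for constant $r$. The integrand is non-negative and can be minimized pointwise. By Lemma 4, $H^*(v,r)$ is continuous in $v$ and $O(1+v)$, uniformly in $r$. Since $\|a\|^2\to1$ in $L^1$ and $I_U$ is non-negative and concave,
$$p^{-1}I(\beta;\mathbf Y,U|\mathbf X)=\inf_{s\ge0}\{I_U(s)+\tau H^*(1,s/\tau)\}+o(1).\tag{15}$$
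Without tests, this is (c).

### B. From (c) to (a)

Let $\Sigma_n=\sum_{i\le n}a_ia_i^*$. For a Gaussian prior and the channel $Y=\sqrt s\,z+W$, the mutual information is $c\,\mathbb E\log\det(I+s\Sigma_n)$. Gaussian rows satisfy (b), so (c) says that its normalized limit equals the Gaussian one for every $s>0$. By concavity, the derivatives in $s$ converge too. Hence $p^{-1}\mathbb E\operatorname{tr}(I+s\Sigma_n)^{-1}$ has the Gaussian limit, which implies (a).

### C. From (a) to (b)

The resolvent step and the convergence of the norm follow Yaskov [12, Lemma 3.2]. Under (a), $p^{-1}\mathbb E\operatorname{tr}(I+s\Sigma_n)^{-1}$ converges to the solution $t=t(s)\in(0,1)$ of the Marchenko–Pastur equation
$$t+\frac{\tau st}{1+st}=1.$$
Put $a=a_n$ and $\xi=s\,a^*(I+s\Sigma_{n-1})^{-1}a$. Isotropy gives $\mathbb E\xi\to st$. The Sherman–Morrison formula gives
$$\mathbb E\operatorname{tr}(I+s\Sigma_n)^{-1}=p-n\,\mathbb E\frac{\xi}{1+\xi}.$$
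Thus $\mathbb E[\xi/(1+\xi)]\to st/(1+st)$, and strict concavity forces $\xi\to st$ in probability.

We have $\|a\|^2\ge\xi/s$, $\mathbb E\|a\|^2=1$, and $t(s)\to1$ as $s\to0$. Hence $\|a\|^2\to1$ in $L^1$. Similarly,
$$a^*\Sigma_{n-1}a\ge\frac{\|a\|^2-\xi/s}{s}\to\frac{1-t(s)}s.$$
The last quantity tends to $\tau$ as $s\to0$, while $\mathbb E\,a^*\Sigma_{n-1}a\to\tau$. Therefore $a^*\Sigma_{n-1}a\to\tau$ in probability.

Given $a$, this is a sum of $n-1$ independent copies of $\omega=|a^*a'|^2$. It follows that
$$\big(1-\mathbb E[1-e^{-\omega}|a]\big)^{n-1}\to e^{-\tau}\quad\text{in probability}.$$
Since $\mathbb E[1-e^{-\omega}|a]\le\|a\|^2/p$, we get $n\,\mathbb E[1-e^{-\omega}]\to\tau$. Also $n\,\mathbb E\omega\to\tau$, so $n\,\mathbb E[\omega-1+e^{-\omega}]\to0$. Markov's inequality gives (5). ∎

## VI. Proof of Theorem 3 (Support Recovery)

*Step 1: Identify the minimizer.* Here $c=1$. As $B$ is not discrete, $I_0(s)\to\infty$, so (7) has a minimizer $s$. Put $m=\mathrm{mmse}(s)$. Bounding $I_0$ by its tangent at $s$ and using Fenchel duality gives
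$$\Phi(\tau')\le I_0(s)-sm+\tau'H(1,m)\qquad\text{for all }\tau'.$$
By (3), equality holds at $\tau'=\tau$. This applies at every $\tau$, so $\Phi$ is concave. Where it is differentiable, $H(1,\mathrm{mmse}(s))=\Phi'(\tau)$.

For $m<1$, we have $H(1,1)-H(1,m)=I(V;Y)>0$, since $\mathbb E[Y|V]$ is not constant. By concavity, $H(1,\cdot)$ is strictly increasing, and so $s=s^*$ is unique.

*Step 2: Measure the effect of tests.* Fix types $\varphi_1,\dots,\varphi_L$, and use $\theta_lp+O(1)$ tests of type $l$. Let $f_l(s)$ be the information about $B$ in one such test given $\sqrt sB+W$. This function is bounded and continuous. The expected number of tests that share their index with another is $O(\|\theta\|^2p)+o(p)$. Hence, uniformly in $s$,
$$I_U(s)=I_0(s)+\sum_l\theta_lf_l(s)+O(\|\theta\|^2)+o(1).$$
By (15) and uniqueness of $s^*$,
$$p^{-1}I(\beta;\mathbf Y,U|\mathbf X)=\Phi(\tau)+\sum_l\theta_lf_l(s^*)+o(\|\theta\|),\tag{16}$$
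where first $p\to\infty$ and then $\theta\to0$. We use this order of limits throughout this step.

Take $q=\lfloor\theta_0p\rfloor$ tests of each type, and put $D^\circ=(\mathbf X,\mathbf Y,U)$. Let $U_1',\dots,U_q'$ be fresh tests of type $l$, and let $\kappa_l=I(\beta;U_1'|D^\circ=\cdot)$.

Successive tests give non-increasing information on average. Comparing (16) with and without the tests of type $l$ therefore gives $\mathbb E\kappa_l\le f_l(s^*)+o(1)$. On the other hand, conditional independence gives
$$\kappa_l\ge q^{-1}I(\beta;U_1',\dots,U_q'|D^\circ=\cdot).$$
The right side tends to $f_l(s^*)$ in $L^1$, by (16) and concentration of the information densities. The expected gap in this inequality is $q^{-1}\sum_iI(U_i';U'_{<i}|D^\circ)$, which is at least $(1-1/q)I(U_1';U_2'|D^\circ)$. We conclude that
$$\kappa_l\to f_l(s^*)\text{ in }L^1,\qquad I(U_1';U_2'|D^\circ)\to0.\tag{17}$$
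By a diagonal choice, (17) holds for any prescribed countable family of types with only $o(p)$ tests in total.

*Step 3: Identify the posterior marginals.* This step establishes a decoupling principle of the kind proposed in [17]. Write $b_M=b\,\mathbf 1\{|b|\le M\}$, and use all types
$$\varphi(b)=x_0+w_1\mathbf 1\{b\ne0\}+w_2\operatorname{Re}b_M+w_3\operatorname{Im}b_M$$
with integer $M$, rational coefficients, and $|\varphi|\le\frac12$.

Let $h_2(x)$ be the entropy of a $\pm1$ variable with mean $x$. Then $\kappa_l$ is the average over $j$ and $u$ of
$$h_2\big(\mathbb E[\varphi(u\beta_j)|D^\circ]\big)-\mathbb E\big[h_2(\varphi(u\beta_j))|D^\circ\big].$$
The average of the second term converges by the law of large numbers. By (17), that of the first converges to $\mathbb Eh_2(\mathbb E[\varphi(B)|T])$.

The functions $x\mapsto h_2(x_0+w^Tx)$, with $(x_0,w)$ rational and small, span a dense set of continuous functions on any compact subset of $\mathbb R^3$. Indeed, differentiation in $w$ produces every monomial, because $h_2$ is analytic and not a polynomial. Finite variance lets us remove the truncation.

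Thus, with $\pi_j=\mathbb P[\beta_j\ne0|D^\circ]$ and $\hat\beta=\mathbb E[\beta|D^\circ]$,
$$\frac1p\sum_j\delta_{(\pi_j,|\hat\beta_j|)}\ \to\ \operatorname{Law}\big(\mathbb P[B\ne0|T],\,|\mathbb E[B|T]|\big)\tag{18}$$
weakly in probability.

By Pinsker's inequality and (17), the posterior covariance of $\varphi(u\beta_j)$ and $\varphi(u'\beta_{j'})$ vanishes on average. This has two consequences. First, taking $\varphi$ proportional to the indicator, Chebyshev's inequality shows that any $\hat S$ based on $D^\circ$ satisfies
$$|S\setminus\hat S|=\sum_{j\notin\hat S}\pi_j+o_{\mathbb P}(p),\qquad|\hat S\setminus S|=\sum_{j\in\hat S}(1-\pi_j)+o_{\mathbb P}(p).\tag{19}$$
Second, take $\varphi$ proportional to $\operatorname{Re}b_M$, average over $u,u'$, and let $M\to\infty$. This gives
$$\big\|\mathbb E[\beta\beta^*|D^\circ]-\hat\beta\hat\beta^*\big\|_F=o_{\mathbb P}(p).\tag{20}$$

*Step 4: Prove (i) and (ii).* By circular symmetry, $\pi=\mathbb P[B\ne0|T]$ is a non-decreasing function of $|T|$. Let $\lambda$ be its value at $t^*$. The test $|T|>t^*$ has miss probability and false-alarm probability both equal to $\rho\alpha^\circ$, computed jointly with $B$. By (18) and (19), every decoder satisfies
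$$\begin{aligned}(1-\lambda)|S\setminus\hat S|+\lambda|\hat S\setminus S|&\ge p\,\mathbb E\min\{(1-\lambda)\pi,\lambda(1-\pi)\}-o_{\mathbb P}(p)\\&=\alpha^\circ k-o_{\mathbb P}(p).\end{aligned}$$
This proves (i).

If $s^*=0$, then $\alpha^\circ=1-\rho$, and random guessing proves both (ii) and (iii). If $s^*>0$, then $|\mathbb E[B|T]|$ is strictly increasing in $|T|$, being the derivative of a strictly convex even log-partition function. Let $\gamma$ be its value at $t^*$. By (18) and (19), the set $\hat S=\{j:|\hat\beta_j|>\gamma\}$ makes $\alpha^\circ k+o_{\mathbb P}(p)$ errors of each kind. This proves (ii).

*Step 5: Remove the tests.* Let $D=(\mathbf X,\mathbf Y)$. With or without the $o(p)$ tests, the mutual information is concave in the number of rows and has normalized limit $\Phi$. In both cases, the information in a further measurement $(X,Y)$ tends to $\Phi'(\tau)$. Subtracting gives $I(U;Y|X,D)\to0$. By Pinsker's inequality,
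$$\mathbb E\big|\mathbb E[e^{\mathrm itY}|X,D^\circ]\big|^2-\mathbb E\big|\mathbb E[e^{\mathrm itY}|X,D]\big|^2\to0.\tag{21}$$
Fix $t\ne0$ with $\mathbb Ee^{\mathrm itZ}\ne0$.

Replace $a$ by zero on the vanishing event $\|a\|>2$, so that (12) holds. By (9) and duality, $M(h)-(\mathbb Eh)I$ has nuclear norm $o(p)$. Its operator norm is bounded, so its Frobenius norm is $o(\sqrt p)$. A fine grid of scalar matrices is therefore a net.

Let $v$ be a linear combination of two replicas, given either $D$ or $D^\circ$, and put $\psi(x)=\mathbb E_ae^{\mathrm ixa^Tv}$. Lemma 8 with this net gives
$$\sup_{0\le x\le1}\mathbb E\big|\psi'(x)+x\|v\|^2\psi(x)/N\big|\to0.$$
So, given the replicas, $(z^1,z^2)$ is asymptotically a standard complex Gaussian pair whose correlation has modulus
$$\varrho=\frac{|(\beta^1)^*\beta^2|}{\|\beta^1\|\|\beta^2\|}.$$
For such a pair,
$$\mathbb Ee^{\mathrm it(|z^1|^2-|z^2|^2)}=\frac1{1+t^2(1-\varrho^2)}=\sum_{l\ge0}c_l\varrho^{2l},\qquad c_l>0.$$
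Hence (21) gives $\sum_lc_l(\mathbb E^\circ\varrho^{2l}-\mathbb E\varrho^{2l})\to0$, where $\mathbb E^\circ$ refers to replicas given $D^\circ$.

Let $\Omega$ be the orthogonal projection onto the span of $\beta$. The $l$-th difference in the last sum equals
$$\mathbb E\big\|\mathbb E[\Omega^{\otimes l}|D^\circ]-\mathbb E[\Omega^{\otimes l}|D]\big\|_F^2\ge0.$$
In particular, the term $l=1$ vanishes. With (20) and $\|\beta\|^2/p\to1$ in $L^1$, this yields
$$\big\|p\,\mathbb E[\Omega|D]-\hat\beta\hat\beta^*\big\|_F=o_{\mathbb P}(p).$$
Choose $b$ to minimize $\|p\,\mathbb E[\Omega|D]-bb^*\|_F$, which uses $D$ alone. Since $bb^*-\hat\beta\hat\beta^*$ has rank at most two,
$$\sum_j\big(|b_j|-|\hat\beta_j|\big)^2\le\sum_j\big||b_j|^2-|\hat\beta_j|^2\big|\le\sqrt2\,\|bb^*-\hat\beta\hat\beta^*\|_F=o_{\mathbb P}(p).$$
The limit in (18) has no atom at $\gamma$ in its second coordinate. Thus $\{j:|b_j|>\gamma\}$ differs from the set in Step 4 in $o_{\mathbb P}(p)$ places, which proves (iii). ∎

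## VII. Conclusion

For i.i.d. isotropic rows in the proportional regime, the Marchenko–Pastur law is exactly the condition under which all admissible priors and regular channels have the Gaussian mutual information. This determines the limit of approximate support recovery in phase retrieval with linear sparsity, subject to the identifiability conditions of Theorem 3. Questions not settled here include (i) an exact formula when (5) fails, as for a single Fourier basis, (ii) dependent rows, (iii) the weakest condition under which side information can be removed, and (iv) efficient decoding.

## Appendix A: Proof of Lemma 5 (Reduction)

Call data $D,D'$ *$\eta$-close* if $I(\beta;D|D')+I(\beta;D'|D)\le\eta p$. Every information density satisfies $\mathbb E|\imath|\le\mathbb E\imath+2/e$. By the chain rule, the information densities of $\eta$-close data differ by at most $\eta p+2$ in $L^1$.

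We make three replacements. Each gives arbitrarily close data and changes the infimum in (6) by an arbitrarily small multiple of $p$.

**The channel.** Quantize $Y$ along increasing finite partitions that generate the Borel sets, merging any $Q$-null cells with others. Write $\tilde P_z,\tilde Q$ for the images, and put
$$\delta(z)=D(P_z\|Q)-D(\tilde P_z\|\tilde Q).$$
Divergence is the limit of its quantized values, so $\delta\downarrow0$ pointwise. By Dini's theorem, the convergence is locally uniform. Replacing the output by a uniform symbol with sufficiently small probability keeps $\delta$ locally small, and bounds the channel probabilities below.

The variable $|z|^2$ is uniformly integrable. To see this, restrict to bounded $\|a\|$ and split $B$ into a bounded centered part and a part of small variance. Since $\delta(z)=O(1+|z|^2)$, both $\mathbb E\delta(z)$ and $\mathbb E\delta(\|a\|W)$ can be made uniformly small.

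Using $Q(\cdot|\tilde Y_i)$ as reference measures gives
$$I(\beta;\mathbf Y|\tilde{\mathbf Y},\mathbf X,U)\le n\,\mathbb E\delta(z),\qquad0\le H(v,m)-\tilde H(v,m)\le\mathbb E\delta(\sqrt vW).$$
The second bound passes to $H^*$.

**The rows.** Replace $a$ by zero when $\|a\|>K$. This changes a small expected fraction of the finite-valued outputs, so the data remain close by Fano's inequality. The infimum in (6) changes by $O(n\,\mathbb P[\|a\|>K])$, as one sees by setting $r=0$ on the removed rows.

For $K$ large, the first two conditions in (12) hold. The third follows from (5), since for every $\epsilon>0$,
$$p\,\mathbb E|a^*a'|^3\le\epsilon K^3+K^6p\,\mathbb P[|a^*a'|>\epsilon].$$

**The prior.** By (11), we may first restrict (6) to $r\le R$, with $R$ independent of the prior. On the event $|B|>M$, replace $B$ by a bounded variable with the same conditional mean and variance, circularly symmetric in the complex case. The result $B'$ is admissible. Both $\mathbb P[B\ne B']$ and $\mathbb E|B-B'|^2$ vanish as $M\to\infty$.

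Regard $(\beta,\beta')$ as the signal. By continuity of the channel and tightness, the two sets of outputs and tests can be coupled to differ in a small expected fraction of places. They are therefore close.

To compare the two functions $J$, give $G_\Lambda$ and $G'_\Lambda$ noises with correlation $\sqrt{1-\eta}$. The Gaussian capacity bound gives
$$I(\beta,\beta';G_\Lambda'|G_\Lambda)=O\Big(\|\Lambda\|\,p\,\big(\eta+\eta^{-1}\mathbb E|B-B'|^2\big)\Big),$$
and likewise with the roles exchanged. Here $\|\Lambda\|$ is bounded because $r\le R$. Choose $\eta$ small and then $M$ large. ∎

## Appendix B: Proof of Lemma 9 (Concentration)

We use three standard inequalities [27]: bounded differences, Gaussian concentration for Lipschitz functions, and the blowing-up lemma. The last states that, under a product of $p$ probability measures, the Hamming distance to a set of probability at least $\frac12$ exceeds $\delta p$ with probability at most $2e^{-\delta^2p}$.

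Let $\ell(b)$ be the log-likelihood of the outputs and tests at a candidate signal $b$. The information density is
$$\imath=\ell(\beta)-\log\int\exp\Big(\ell(b)+d\,W^T\Lambda^{1/2}(b-\beta)-\frac d2\|\Lambda^{1/2}(b-\beta)\|^2\Big)P_B^{\otimes p}(\mathrm db).$$
Condition on $\beta$. Changing one row and its output, or one test, changes $\imath$ by $O(1)$. Since $B$ is bounded, $\imath$ is $O(\sqrt p)$-Lipschitz in $W$. Hence $\imath-\mathbb E[\imath|\beta]$ is sub-Gaussian with variance parameter $O(p)$.

Now let $\beta,\beta'$ differ in at most $\delta p$ entries. Use the same rows, noise, test indices, and test phases for both, and couple the outputs maximally. Since $\mathbb E|a^*(\beta-\beta')|^2=O(\delta)$, continuity and tightness show that the expected fraction of outputs that change tends to zero with $\delta$. The same holds for the tests, and for the normalized expected change in the term $\ell(\beta)$. The Gaussian terms change by at most $O(\sqrt{\delta p}\,(\|W\|+\sqrt p))$, uniformly in $b$.

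Therefore $f(\beta)=\mathbb E[\imath|\beta]$ satisfies
$$|f(\beta)-f(\beta')|\le p\,\omega(\delta),$$
where $\omega$ is bounded, does not depend on $p$, and vanishes as $\delta\to0$. The same holds for $f(\beta)=\beta^TM\beta$, with $\omega(\delta)=O(\sqrt\delta)$.

Apply the blowing-up lemma to the sets where $f$ is above and below a median. Deviations of size $tp$ then have exponentially small probability. Since the range of $f$ has length $O(p)$, the stated bound follows. ∎

## References

[1] L. V. Truong and J. Scarlett, "Support recovery in the phase retrieval model: Information-theoretic fundamental limits," arXiv:1901.10647.

[2] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, 2019.

[3] J. Barbier, N. Macris, M. Dia, and F. Krzakala, "Mutual information and optimality of approximate message-passing in random linear estimation," *IEEE Trans. Inf. Theory*, 2020.

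[4] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci.*, 2019.

[5] A. Maillard, B. Loureiro, F. Krzakala, and L. Zdeborová, "Phase retrieval in high dimensions: Statistical and computational phase transitions," arXiv:2006.05228.

[6] S. B. Korada and A. Montanari, "Applications of the Lindeberg principle in communications and statistical learning," *IEEE Trans. Inf. Theory*, 2011.

[7] H. Hu and Y. M. Lu, "Universality laws for high-dimensional learning with random features," *IEEE Trans. Inf. Theory*, 2023.

[8] A. Montanari and B. Saeed, "Universality of empirical risk minimization," arXiv:2202.08832.

[9] R. Dudeja, S. Sen, and Y. M. Lu, "Spectral universality in regularized linear regression with nearly deterministic sensing matrices," *IEEE Trans. Inf. Theory*, 2024.

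[10] Z. Bai and W. Zhou, "Large sample covariance matrices without independence structures in columns," *Statist. Sinica*, 2008.

[11] A. Pajor and L. Pastur, "On the limiting empirical measure of eigenvalues of the sum of rank one matrices with log-concave distribution," *Studia Math.*, 2009.

[12] P. Yaskov, "The necessary and sufficient conditions in the Marchenko–Pastur theorem," arXiv:1511.02711.

[13] R. Adamczak, "On the Marchenko–Pastur and circular laws for some classes of random matrices with dependent entries," *Electron. J. Probab.*, 2011.

[14] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: An information-theoretic framework," *IEEE Trans. Inf. Theory*, 2017.

[15] G. Reeves and M. Gastpar, "The sampling rate-distortion tradeoff for sparsity pattern recovery in compressed sensing," *IEEE Trans. Inf. Theory*, 2012.

[16] A. M. Tulino, G. Caire, S. Verdú, and S. Shamai, "Support recovery with sparsely sampled free random matrices," *IEEE Trans. Inf. Theory*, 2013.

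[17] D. Guo and S. Verdú, "Randomly spread CDMA: Asymptotics via statistical physics," *IEEE Trans. Inf. Theory*, 2005.

[18] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[19] D. P. Palomar and S. Verdú, "Gradient of mutual information in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2006.

[20] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[21] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, 2022.

[22] S. Chatterjee and A. Dembo, "Nonlinear large deviations," *Adv. Math.*, 2016.

[23] R. Eldan, "Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations," *Geom. Funct. Anal.*, 2018.

[24] J. Barbier and N. Macris, "The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference," *Probab. Theory Related Fields*, 2019.

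[25] J.-C. Mourrat, "Hamilton–Jacobi equations for mean-field disordered systems," *Ann. H. Lebesgue*, 2021.

[26] R. Zamir and M. Feder, "A generalization of the entropy power inequality with applications," *IEEE Trans. Inf. Theory*, 1993.

[27] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.
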